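# The Price of Steady-State Operation in Dense Wireless Networks with I.I.D. Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mean-field power control model of Larrañaga, Assaad and De Turck, with i.i.d. fading, Bernoulli arrivals of rate $\rho$, SINR target $\theta$, buffers of size $Q$ and no binding peak power limit. Their method steers the network to its best equilibrium point. For all $\theta,\rho,Q$ we determine, up to absolute constants, the worst case over channel laws of the factor by which other policies can improve on that point. For $\theta\le1$ the factor is bounded, even if the equilibrium ignores queue lengths. For every $\theta>1$ it is unbounded as $\rho$ and $Q$ vary. Below capacity, its supremum over $Q$ is of order $1+((1-\rho)/(1-\theta\rho))^{1/3}$. For a given buffer, its supremum over $\theta,\rho$ is of order $Q^{1/6}$. We prove a lower bound on the cost of every policy and match it with an explicit periodic policy on a two-level channel.

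## I. Introduction

Machine-type networks serve many battery-powered devices on a shared band. A device can save energy by waiting for a better channel, at the expense of a longer queue. Interference couples these decisions, and the resulting Markov Decision Process (MDP) is too large to solve directly. Mean-field methods have therefore been applied to it, both as a game [2] and as a centralized control problem [1]. Larrañaga, Assaad and De Turck [1] first compute the best equilibrium point (steady state) of the mean-field dynamics and then design a threshold policy around it. They assume an SINR target $\theta<1$ and, for their explicit solution, an on/off channel and one-packet buffers. We ask how much this method can lose when these restrictions are removed.

In several related models nothing is lost. For weakly coupled MDPs with linear budgets, the best steady state is asymptotically optimal under suitable conditions, and Hong et al. [3] give conditions for an $O(1/N)$ gap. Bäuerle [4] reduces a class of average-reward mean-field MDPs with action-independent rewards to a static problem. On the other hand, it is classical that periodic controls can outperform constant ones [5], and that interfering users can benefit from taking turns [6], [7]. The closest result we know is due to Masoero [8], who constructs a potential mean-field game whose long-run value is strictly below its stationary value. These works do not determine the size of the gap in the present model. For it, a time-averaging argument bounds the ratio by $1/(1-\theta\rho)$ when $\theta\rho<1$, which turns out to be far from sharp. Our lower bound builds on an idea of Berry and Gallager [9], extended to several users by Neely [10]: short queues force the service rate to vary with the queue length. The additional difficulty here is that the controller can concentrate expensive transmissions in slots with little interference.

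In summary, this paper differs from earlier work in three respects. It gives the order of the worst-case gap for every SINR target, arrival rate and buffer size, including overload. It shows that $\theta\le1$ is exactly the range in which this gap is uniformly bounded. Finally, its examples have statistically identical users and memoryless channels, so the useful oscillation is created entirely by the controller.

## II. System Model

We use the model of [1]. Time is slotted and $N$ users transmit to one base station. The gains $h_i(t)\ge0$ are i.i.d. over users and slots, take finitely many values, and are positive with positive probability. A user with a nonempty queue delivers one packet if

$$\frac{h_ip_i}{N_0+\frac1N\sum_{j\ne i}h_jp_j}\ge\theta .$$

At the end of each slot, each user independently receives a packet with probability $\rho\in(0,1)$. The buffer holds $Q\ge1$ packets, and excess packets are dropped. The controller sees all current gains and queues. It minimizes the long-run average, per user, of power plus $\lambda$ times queue length, where $\lambda>0$.

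We divide the cost by $\lambda$ and call $w=\theta N_0/(\lambda h)\in(0,\infty]$ the *price* of gain $h$. The SINR constraints for $k$ simultaneous transmitters are feasible only if $\theta(k-1)<N$. Their least solution charges user $i$ the power cost

$$\frac{w_i}{1-\theta(k-1)/N}.\tag{1}$$

We denote the optimal average cost by $g_N$, and write

$$r=1-\rho,\qquad \sigma^2=\rho r,\qquad \varepsilon=1-\theta\rho .$$

The offered traffic is below capacity when $\varepsilon>0$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Remark 1.** We impose no peak power limit. Under Assumptions 1 and 2 of [1], the limit never binds in (1). Each of our examples uses powers that are bounded independently of $N$.

## III. Control Problem Formulation

### A. Mean-Field Approach

Let $G(v)$ be the integral over $[0,v]$ of the quantile function of $w$. It is the price of serving the fraction $v$ of a group that has the best channels. The function $G$ is convex and lower semicontinuous, and $G(0)=0$.

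Let $n=(n_0,\dots,n_Q)$ be the queue distribution just after the previous transmissions. After arrivals it becomes

$$m_q=rn_q+\rho n_{q-1}\quad(q<Q),\qquad m_Q=n_Q+\rho n_{Q-1},$$

with $n_{-1}=0$. The controller serves a mass $u_q=v_qm_q$ at level $q$, where $v_q\in[0,1]$ and $v_0=0$. We call $(n,u)$ a *slot*. The next distribution is $n'_q=m_q-u_q+u_{q+1}$, with $u_{Q+1}=0$. Define

$$U=\sum_qu_q,\quad z=1-\theta U,\quad W=\sum_qm_qG(v_q),\quad P=\frac Wz,\quad \bar q=\sum_qqm_q ,$$

with $P=\infty$ if $z\le0$. We call $z$ the *margin*. The cost $P+\bar q$ is lower semicontinuous on the compact set of slots.

In terms of the currents $J_q=\sum_{j\ge q}(n_j-n'_j)$, $1\le q\le Q$, we have

$$u_q=\rho n_{q-1}+J_q,\qquad z=\varepsilon+\theta\rho n_Q-\theta\sum_qJ_q.\tag{2}$$

Conversely, any two distributions $n,n'$ with $-\rho n_{q-1}\le J_q\le rn_q$ define a slot through (2).

Let $V_T$ be the least total cost of $T$ consecutive slots, from any initial distribution. This sequence is superadditive, so we may define

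$$g^*=\lim_T V_T/T=\sup_TV_T/T .$$

The next statement connects this problem to the finite network. It is in the spirit of the mean-field limits of [4], [11].

**Proposition 1.** *We have $\liminf_N g_N\ge g^*$. Moreover, $\limsup_Ng_N$ is at most the average cost of any periodic sequence of consecutive slots.*

See Appendix A for the proof.

**Remark 2.** The reduced problem in [1] uses continuous time and counts the power of a state without weighting it by the fraction of users in that state. We keep both the slots and the weights, so that our results concern the original $N$-user objective of [1].

An *equilibrium* is a slot with $n'=n$. Let $E^*$ be the least equilibrium cost.

A *queue-blind* equilibrium is the steady state of the following rule, for some $a,\beta\in[0,1]$. A fraction $a$ of the users never transmits. Each other user transmits whenever it has a packet and its channel is in the best fraction $\beta$, with ties broken at random. Let $B^*$ be the infimum of the costs of these equilibria. Since $\bar q\ge\rho$ in every slot, and $a=1$ is allowed,

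$$\rho\le g^*\le E^*\le B^*\le Q .$$

Both of our bounds are expressed through the function

$$\zeta(X)=\varepsilon+\theta\rho X/Q .$$

By (2), an equilibrium with $\bar q\le X$ has margin at most $\zeta(X)$.

### B. A lower bound for all policies

**Proposition 2.** *Let $Y=64g^*$, $D=B^*$ and $R=D/Y$. If $R\ge600$, then $\zeta(Y)>0$ and*

$$R^3\zeta(D/4)\le Cr,\qquad \theta\rho R^2\zeta(D/4)\le CY\zeta(Y).\tag{3}$$

See Appendix B for the proof. The first inequality reflects the fact that throughput lost in quiet slots must be recovered in busy ones. The second comes from the limit on the average margin.

### C. A periodic control

The restrictions (3) are essentially the only ones.

**Proposition 3.** *Let $\theta\rho\ge1/2$, let $R\ge1$ be an integer, and let $L$ be a positive multiple of $32$. Put $D=RL$, and assume $6D\le Q$ and $\zeta(L)>0$. There is a channel with two positive gains for which $E^*\ge D$, while a trajectory of period $L/32$ has average cost at most*

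$$C\left(L+\frac{R^3L\,\zeta(D)}r+\frac{R^2\zeta(D)}{\zeta(L)}\right).\tag{4}$$

See Appendix C for the proof. Early in each period, some users with short queues stay silent on a good channel. This lowers the interference while users with long queues transmit on a bad channel. The lost throughput is recovered gradually over the rest of the period.

### D. The price of steady-state operation

Let $\Gamma(\theta,\rho,Q)$ and $\Gamma_B(\theta,\rho,Q)$ be the suprema of $E^*/g^*$ and $B^*/g^*$ over the channel laws of Section II. With $r/0=\infty$, define

$$\Psi=\begin{cases}\min\Big\{(r/\varepsilon)^{1/3},\ \max\{(\varepsilon Q)^{1/3},(rQ)^{1/7}\}\Big\},&\varepsilon\ge0,\\[4pt] \min\Big\{(r/|\varepsilon|)^{1/4},\ (rQ)^{1/7}\Big\},&\varepsilon<0 .\end{cases}$$

Our main result is the following.

**Proposition 4.** *For all $\theta>0$, $\rho\in(0,1)$ and $Q\ge1$,*

$$c(1+\Psi)\le\Gamma\le\Gamma_B\le C(1+\Psi).$$

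*Two positive gains suffice for the lower bound.*

*Proof.* For the upper bound, take $Y,D,R$ from Proposition 2. We may assume $R\ge600$. If $\theta\rho<1/2$, then $\zeta(D/4)\ge1/2$ and (3) gives $R\le C$. If $\theta\rho>2$, then $\zeta(Y)>0$ gives $Y>Q/2$, contradicting $600Y\le D\le Q$.

So let $1/2\le\theta\rho\le2$. Then $\zeta(D/4)\ge\varepsilon$ and

$$\zeta(D/4)=\zeta(Y)+\theta\rho\,\frac{D/4-Y}{Q}\ge\frac{RY}{16Q}.$$

Hence (3) yields

$$R^3\varepsilon\le Cr,\qquad R^4Y\le CrQ,\qquad R^3\le C(\varepsilon^+Q+Y).$$

By the third inequality, either $R^3\le C\varepsilon^+Q$ or $R^3\le CY$. In the latter case the second gives $R^7\le CrQ$. Finally, if $\varepsilon<0$, then $\zeta(Y)>0$ gives $|\varepsilon|<2Y/Q$, so $R^4|\varepsilon|\le Cr$. Thus $R\le C\Psi$.

For the lower bound we may assume $\Psi\ge10$, because $E^*\ge g^*$. Put $R=\lfloor\Psi\rfloor$. Then $|\varepsilon|\le r/R^3$, so $1/2\le\theta\rho\le2$. It suffices to choose $L$ so that Proposition 3 applies and (4) is at most $CL$.

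- If $R^3\le\varepsilon Q$, take $L=32R^2$. Then $Q\ge R^6\ge6D$ and $0<\varepsilon\le\zeta(L)\le\zeta(D)\le33\varepsilon\le 33r/R^3$.
- Otherwise $R^7\le rQ$. Take $L=32\lceil rQ/R^4\rceil$. Then $32R^3\le L\le64rQ/R^4$, so $6D\le Q$. If $\varepsilon<0$, then $|\varepsilon|\le r/R^4\le L/(32Q)$. For either sign of $\varepsilon$,
$$\zeta(L)\ge\varepsilon^++\frac L{4Q},\qquad \zeta(D)\le\varepsilon^++\frac{2RL}Q\le\min\Big\{8R\,\zeta(L),\frac{129r}{R^3}\Big\}.$$

In both cases (4) is at most $CL$. ∎

The table lists the main special cases.

| Regime | Order of the worst-case ratio |
|---|---|
| $\theta\le1$, any $\rho$ and $Q$ | $1$ |
| $\theta\rho<1$, supremum over $Q$ | $1+\big((1-\rho)/(1-\theta\rho)\big)^{1/3}$ |
| $\theta\rho=1$ | $1+((1-\rho)Q)^{1/7}$ |
| $\theta\rho>1$, supremum over $Q$ | $1+\big((1-\rho)/(\theta\rho-1)\big)^{1/4}$ |
| Given $Q$, supremum over $\theta,\rho$ | $Q^{1/6}$ |

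The first row holds because $\theta\le1$ means $\varepsilon\ge r$. The third, with $\rho=1/\theta$, shows that the ratio is unbounded for every $\theta>1$. For the last row, use $\min\{r/\varepsilon,\varepsilon Q\}\le\sqrt Q$ for the upper bound, and take $\rho=1/2$, $\varepsilon=1/(2\sqrt Q)$ for the lower bound. By Proposition 1, the same orders hold if $g^*$ is replaced by $\liminf g_N$ or $\limsup g_N$.

## IV. An Example with Two-Packet Buffers

The constant in the first row of the table cannot be replaced by one, even for small $\theta$ and $Q=2$.

**Proposition 5.** *Let $Q=2$ and fix $\theta>0$. For every sufficiently small $\rho$ there is a channel with three positive gains on which a trajectory of period two costs strictly less than $E^*$.*

See Appendix D for the proof.

## V. Conclusion

Under i.i.d. fading and without a binding peak power limit, we have determined the order of the largest possible improvement over the best equilibrium in the model of [1]. If $\theta\le1$, no use of queue information or of time variation gains more than a constant factor over a queue-blind rule. If $\theta>1$, periodic control can gain an unbounded factor near capacity. Our constants are large and not optimized, and the examples use widely separated gains. The best constant for $\theta\le1$ remains open.

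## Appendix

### A. Proof of Proposition 1

Fix $T$ and a window of $T$ slots after the first. In each slot, consider the fractions of users with a given queue length and a given arrival outcome or gain. By Hoeffding's inequality, all of them are within $N^{-1/3}$ of their conditional means with probability $1-o(1)$, uniformly in the policy and the window.

On this event, every subsequential limit of the empirical pairs $(n,u)$ is a sequence of $T$ consecutive slots. By (1) and the definition of $G$, the lower limit of the empirical cost is at least the cost of that sequence. This includes a limiting margin of zero, where the power diverges. So each window has expected cost at least $V_T-o(1)$. Hence $\liminf g_N\ge V_T/T$ for every $T$.

Now take a periodic trajectory of finite cost and a small $\delta>0$. Give each user an independent virtual queue with initial law $m(0)$. It is driven by the user's own arrivals and gains, and is served at level $q$ when the channel is in the best fraction $v_q(t)$. The virtual queues are then independent with law $m(t)$.

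In each slot, every user also tosses a coin with heads probability $\delta$. A nonempty user transmits if its virtual queue is served. It also transmits if its real queue exceeds the virtual one, its gain is positive and its coin shows heads. As an exception, everyone stays silent if the number of virtual services plus heads exceeds $N(U(t)+2\delta)$. This has probability $o(1)$, uniformly in $t$. The expected power cost per user is at most

$$\frac{W(t)+\delta w_{\max}}{z(t)-2\theta\delta},$$

where $w_{\max}$ is the largest finite price.

Without exceptions, the relation "real $\le$ virtual" is preserved. It is also established by any $Q$ consecutive slots with no arrival, positive gain and heads. Such a block has probability $\pi=(r\delta\,\mathbb P(h>0))^Q$. The relation therefore fails at time $t\ge kQ$ with probability at most $(1-\pi)^k+kQ\,o(1)$. Let $N\to\infty$, then $k\to\infty$, then $\delta\to0$. ∎

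### B. Proof of Proposition 2

For a function $\phi$ on $\{0,\dots,Q\}$, let $\Delta\phi=\sum_q\phi(q)(m'_q-m_q)$ be its drift in a slot, where $m'$ is obtained from $n'$ by arrivals. Put $\psi_q=\phi(q+1)-\phi(q)$ for $0\le q<Q$ and $\psi_Q=0$. For any value of $\psi_{-1}$,

$$\begin{aligned}\Delta\phi&=\sum_qm_q\big[\rho(1-v_q)\psi_q-rv_q\psi_{q-1}\big]\\&=\sum_qm_q\big[\sigma^2(\psi_q-\psi_{q-1})+(\rho-v_q)(\rho\psi_q+r\psi_{q-1})\big].\end{aligned}\tag{5}$$

**Step 1: removing periods of large backlog.** We claim that there is a probability measure on slots, with expectation $\langle\cdot\rangle$, such that

$$\bar q\le Y\ \text{a.s.},\qquad\langle P\rangle\le Y,\qquad\langle\Delta\phi\rangle\le0\ \text{ whenever } q/2\le\phi(q)\le2q\text{ for all }q.\tag{6}$$

Take optimal $T$-slot trajectories. Their cost is $V_T\le Tg^*$.

Suppose $\theta\rho<1/2$. A subsequence of their time averages converges to an equilibrium, since the dynamics are linear. As $W$ is convex and lower semicontinuous in $(n,u)$ and $W\le P$, this equilibrium has $W+\bar q\le g^*$. Its margin is at least $1/2$, so the point mass on it satisfies (6).

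Suppose $\theta\rho\ge1/2$. Then $U<1/\theta\le2\rho$, so each increment of $\bar q$ lies in $[-2\rho,\rho]$. Recall that $\rho\le Y/64$. Discard time $t$ if there is $t'\ge t$ with $\bar q(t')>Y$ and $\bar q>Y/8$ throughout $[t,t']$. At most $T/8$ times are discarded. The remaining slots have $\bar q\le Y$ and average power cost at most $8g^*/7$.

Consider a maximal remaining run $[t_1,t_2]$ that touches neither end of the horizon. Since $t_1-1$ is discarded and $t_1$ is not, $\bar q(t_1-1)>Y$. Since $t_2+1$ is discarded and $t_2$ is not, $\bar q(t_2)\le Y/8$. The total drift of $\phi$ on the run is thus at most

$$2\bar q(t_2+1)-\tfrac12\bar q(t_1)\le\tfrac{18}{64}Y-\tfrac{31}{64}Y<0 .$$

The at most two other runs contribute at most $4Q$. A weak limit of the empirical measures of the remaining slots therefore satisfies (6).

Since $\langle P\rangle<\infty$, we have $z>0$ almost surely. From now on, pointwise statements are meant almost surely.

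**Step 2: the margin.** Put

$$\gamma=\frac{4\sigma^2}D,\quad\beta=\rho+\gamma,\quad x=\sum_qm_q(v_q-\beta)^+,\quad z_0=\zeta(Y),\quad z_1=\zeta(D/4).$$

From $4\rho\le D\le Q$ we get $\beta\le1$, $\sigma^2/Q\le\gamma/4$ and $Y/Q\le1/R$. Also $(v-\beta)^+\le rv$ on $[0,1]$, so

$$x\le rU\le r/\theta.\tag{7}$$

Let $d$ be the drift (5) for $\psi_q=1-q/Q$, $-1\le q\le Q$. With $\phi(0)=0$ we have $q/2\le\phi(q)\le q$, so $\langle d\rangle\le0$. The first line of (5) gives

$$d\ge\rho-U-\rho Y/Q,\qquad\text{that is,}\qquad z\le z_0+\theta d.\tag{8}$$

In particular $0<\langle z\rangle\le z_0\le z_1$. The second line of (5) gives

$$d=-\frac{\sigma^2}Q+\sum_qm_q\omega_q(\rho-v_q)\ge-2\gamma-x,\qquad\omega_q=1-\frac{q-r}Q.\tag{9}$$

Here $0\le\omega_q\le1$ for $q\ge1$, and $\sum_qm_q\omega_q\ge3/4$.

**Step 3: service beyond $\beta$ is expensive.** Consider the queue-blind equilibrium with this $\beta$ and $a=D/(4Q)$. With an infinite buffer, the post-service queue of an active user would be geometric with ratio $\rho(1-\beta)/(\beta r)$. Its mean queue before service would be $\sigma^2/\gamma=D/4$. A finite buffer only shortens the queue, so this equilibrium has $\bar q<D/2$.

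Its margin is at least $z_1$, and it has $W\le\rho G(\beta)/\beta$. Its cost is at least $D$, so $G(\beta)>\beta Dz_1/(2\rho)$. Hence $G$ has an affine minorant with the latter value at $\beta$. Since $G(0)=0$, we can write it as

$$G(v)\ge s(v-\beta+\eta),\qquad0<\eta\le\beta,\qquad s\eta=\frac{\beta Dz_1}{2\rho}.$$

Thus $s\ge Dz_1/(2\rho)$, $s\eta\ge Dz_1/2$, and $W\ge sx$ in every slot.

We next show that $Y>1/8$ and $\eta<4\gamma$. If $Y\le1/8$, then $\sum_{q\ge1}m_q\le Y$ and (8) give

$$W\ge\frac{Dz_1}{2\rho}(U-\beta Y)\ge\frac{Dz_1}{2\rho}\Big(\frac\rho2-d\Big).$$

If $\eta\ge4\gamma$, then (9) gives

$$W\ge\sum_qm_q\omega_qG(v_q)\ge s\Big(\tfrac34(\eta-\gamma)-\tfrac\gamma4-d\Big)\ge s\Big(\frac\eta2-d\Big).$$

In either case there is a constant $d_1>0$ such that

$$P\ge\frac{Dz_1}4\cdot\frac{(1-d/d_1)^+}{z_1+\theta d}.$$

For $d>-z_1/\theta$, the right side is a product of nonnegative, convex, nonincreasing functions, so it is convex and nonincreasing. Jensen's inequality gives $\langle P\rangle\ge D/4>Y$, contradicting (6). Therefore

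$$Y>\frac18,\qquad s\ge\frac{Dz_1}{8\gamma}=\frac{D^2z_1}{32\sigma^2}.\tag{10}$$

**Step 4: such service is necessary.** This step adapts the idea of [9]. Let $\ell=\lceil4Y\rceil\le12Y$. Let $e$ be the drift for

$$\psi_q=\Big(1-\frac qQ\Big)\Big(1+\frac{\min\{q+1,\ell\}}\ell\Big),\qquad-1\le q\le Q .$$

Again (6) gives $\langle e\rangle\le0$. For $q\ge0$ we have $0\le\psi_q\le2$ and

$$\psi_q-\psi_{q-1}\ge\frac1\ell\Big(1-\frac q\ell-\frac qQ\Big)-\frac2Q .$$

By (5), $e\ge\sigma^2/(2\ell)-3\gamma-2x$. Consequently

$$\langle x\rangle\ge\frac{\sigma^2}Y\Big(\frac1{48}-\frac6R\Big)\ge\frac{\sigma^2}{100Y}.\tag{11}$$

**Step 5: conclusion.** By (10), (11) and the Cauchy–Schwarz inequality,

$$cR^2z_1\sigma^2\le s\langle x\rangle^2\le\langle sx/z\rangle\langle xz\rangle\le Y\langle xz\rangle.\tag{12}$$

By (7), $\langle xz\rangle\le rz_0/\theta$. Substituting in (12) gives the second inequality of (3).

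For the first, observe that $d<0$ implies $z\le z_1$, and hence $x\le z_1P/s$. From $\langle d\rangle\le0$, (9) and (10),

$$\langle d^+\rangle\le\langle d^-\rangle\le2\gamma+\frac{z_1Y}s\le3\gamma .$$

Then (7) and (8) give $\langle xz\rangle\le z_1\langle x\rangle+3r\gamma$. Moreover, (10) and (11) give $s\langle x\rangle\ge R^2Yz_1/3200\ge2Yz_1$. So the term $Yz_1\langle x\rangle$ can be absorbed in (12), leaving

$$cR^2z_1\sigma^2\le s\langle x\rangle^2\le6r\gamma Y=\frac{24r\sigma^2}R .$$

This is the first inequality of (3). ∎

### C. Proof of Proposition 3

**The channel.** Let

$$\gamma=\frac{\sigma^2}{16D},\qquad\beta=\rho+\gamma,\qquad w_0=\zeta(L),\qquad w_1=\frac{D\zeta(D)}\gamma .$$

The price is $w_0$ with probability $\beta$, and $w_0+w_1$ otherwise. Thus $W=w_0U+w_1x$, where $x=\sum_q(u_q-\beta m_q)^+$. For $1\le q<Q$, (2) gives

$$u_q-\beta m_q=J_q+\sigma^2(n_{q-1}-n_q)-\gamma m_q.\tag{13}$$

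**Equilibria.** Consider an equilibrium with $\bar q\le D$. By Markov's inequality, $n$ puts mass at most $1/2$ on $\{q\ge2D\}$. So there are $i<2D\le j<6D$ with $n_i\ge1/(4D)$ and $n_j\le1/(8D)$. Summing (13) over $i<q\le j$, with $J=0$, gives

$$x\ge\sigma^2/(8D)-\gamma=\gamma .$$

Since $z\le\zeta(D)$, we get $P\ge D$. Hence $E^*\ge D$.

**The trajectory.** Let $T=L/32$. Let $f(y)=(1-y^2)^4$ on $[-1,1]$, and $f=0$ elsewhere. For $0\le t<T$ define

$$A_t(y)=\frac{f(y)}4\Big(y^{2t+1}-\frac b{(t+1)(t+2)}\Big),\qquad b=\min\Big\{\frac1{128R},\frac{L\zeta(L)}{16\theta\sigma^2}\Big\}.$$

These functions are $C^2$ on $\mathbb R$. For $|y|\le1$, the binomial theorem gives $y^{2k}(1-y^2)^j\le\binom{k+j}j^{-1}\le j!\,(k+1)^{-j}$. It follows that

$$|A_t|\le f/2,\qquad A_t\le C(t+1)^{-4},\qquad|A_t'|+|A_t''|\le C(t+1)^{-2}.\tag{14}$$

Summing a geometric and a telescoping series, we find

$$\bar A:=\frac1T\sum_{t<T}A_t=-\frac1L\Big(f'(y)(1-y^{2T})+\frac{8bT}{T+1}f(y)\Big).\tag{15}$$

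Put $S_t=-\sigma^2\sum_{k<t}(A_k-\bar A)$, so that $S_0=S_T=0$. Each $S_t$ is a linear combination of the $A_k$ with coefficients in $[-1,1]$. By (14), $|S_t'|+|S_t''|\le C$.

With $y_q=q/L-1$, define

$$\nu_q(t)=f(y_q)+\frac{C_0}L+S_t(y_q)-S_t(y_{q+1}),\qquad0\le q\le2L .$$

Choose the absolute constant $C_0$ so that $\nu_q(t)\ge\max\{f(y_q),f(y_{q+1})\}$. Let $F=\sum_qf(y_q)$, which lies between $cL$ and $CL$. The sum $\sum_q\nu_q(t)=F+(2L+1)C_0/L$ does not depend on $t$.

Now set $n_q(t)=\mu\nu_q(t)$ for $q\le2L$, $n_Q(t)=L/Q$, and $n_q(t)=0$ otherwise. The constant $\mu$ makes the total mass one, so $c\le\mu F\le1$ and $\mu\le C/L$. These distributions are $T$-periodic, and their currents are

$$J_q(t)=\mu\sigma^2(A_t-\bar A)(y_q).$$

By (14), $|J_q|\le\mu\sigma^2f(y_q)\le\sigma^2\min\{n_{q-1},n_q\}$. They therefore define a trajectory. Its mean queue is at most $3L+1$.

**The margin.** The odd parts of the $A_t$ sum to zero on the symmetric grid $y_0,\dots,y_{2L}$. By (2) and the choice of $b$,

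$$\begin{aligned}z(t)&=\zeta(L)+\frac{\theta\sigma^2b\mu F}4\Big(\frac1{(t+1)(t+2)}-\frac1{T+1}\Big)\\&\ge\frac{\zeta(L)}2+\frac{c\,\theta\sigma^2b}{(t+1)^2}.\end{aligned}\tag{16}$$

**Transmissions on the bad channel.** Let $1\le q\le2L$. From (15), the bound $|f'(y)|y^{2T}\le C/L$ and Taylor's formula,

$$J_q\le\mu\sigma^2\Big(A_t(y_q)+\frac{f'(y_q)}L+\frac{8bf(y_q)}L+\frac C{L^2}\Big),$$

$$n_{q-1}-n_q\le\mu\Big(-\frac{f'(y_q)}L+\frac C{L^2}\Big).$$

Moreover $\gamma m_q\ge\gamma\mu f(y_q)\ge8b\mu\sigma^2f(y_q)/L$. In (13) the terms in $f'$ cancel, and $\gamma m_q$ absorbs the term in $f$. Thus

$$u_q-\beta m_q\le\mu\sigma^2\big(A_t(y_q)+C/L^2\big).$$

Level $2L+1$ contributes at most $\sigma^2n_{2L}=\mu\sigma^2C_0/L$ to $x$, and $u_q=0$ at all higher levels. By (14),

$$x(t)\le C\sigma^2\big((t+1)^{-4}+L^{-2}\big).\tag{17}$$

**The power.** Divide the first term of (17) by the second term of the lower bound (16), and the second by the first. Since $w_1\sigma^2=16D^2\zeta(D)$ and $w_0U/z\le2$,

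$$\frac1T\sum_{t<T}P(t)\le2+CD^2\zeta(D)\Big(\frac1{\theta\sigma^2bL}+\frac1{L^2\zeta(L)}\Big).$$

Finally, $\theta\sigma^2\ge r/2$ and the definition of $b$ give

$$\frac1{\theta\sigma^2bL}\le\frac{256R}{rL}+\frac{16}{L^2\zeta(L)}.$$

Substituting $D=RL$ yields (4). ∎

### D. Proof of Proposition 5

We use a second-order periodic perturbation, in the spirit of [5]. Constants in $O(\cdot)$ may depend on $\theta$.

**The channel.** Take prices $1<w_1<w_2$ with probabilities $\frac12-\rho$, $2\rho$, $\frac12-\rho$. Then $G(v)=w_1v-b_1$ on $[\frac12-\rho,\frac12+\rho]$ and $G(v)=w_2v-b_2$ on $[\frac12+\rho,1]$, where

$$b_1=(\tfrac12-\rho)(w_1-1),\qquad b_2=b_1+(\tfrac12+\rho)(w_2-w_1).$$

Define the affine functions

$$\Lambda(n)=w_1\rho n_0-b_1m_1+w_2\rho n_1-b_2m_2,\qquad z(n)=\varepsilon+\theta\rho n_2 .$$

Let $n^\circ$ be the distribution proportional to $(r,\rho,\rho^2/3)$. The equilibrium at $n^\circ$ has $v_1=\frac12$ and $v_2=\frac34$. We mark its quantities with $\circ$, so that $P^\circ=\Lambda^\circ/z^\circ$ and its cost is $E^\circ=P^\circ+\bar q^\circ$.

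We choose $w_1,w_2$ so that $\Lambda-P^\circ z+z^\circ\bar q$ is constant on the simplex. This is a linear system of two equations whose coefficients are smooth in $\rho$. At $\rho=0$ it reads $b_1=1$, $b_2=2$ and is nonsingular. It therefore has a solution $(w_1,w_2)=(3,5)+O(\rho)$. With this choice,

$$\Lambda+z(\bar q-E^\circ)=(z-z^\circ)(\bar q-\bar q^\circ).\tag{18}$$

**Equilibria.** For any equilibrium, put $\xi=u_1-m_1/2=(\rho n_0-rn_1)/2$ and $\delta=n_2-n_2^\circ$. Direct substitution gives

$$\bar q-\bar q^\circ=2(r\delta-\xi),\qquad m_1\le2\rho+2|\xi| .$$

Both gaps between consecutive prices exceed $3/2$ for small $\rho$. Hence

$$W-\Lambda\ge\tfrac32(|\xi|-\rho m_1)^+\ge(|\xi|-3\rho^2)^+ .$$

Using (18) and $2\theta\rho|\delta|\le1$,

$$\begin{aligned}z(P+\bar q-E^\circ)&\ge(|\xi|-3\rho^2)^++2\theta\rho\,\delta(r\delta-\xi)\\&\ge2\theta\rho\,(r\delta^2-3\rho^2|\delta|)\ge-\frac{9\theta\rho^5}{2r}.\end{aligned}$$

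Since $z\ge1/2$, we have $E^*\ge E^\circ-O(\rho^5)$.

**The trajectory.** Alternate between the distributions $n^\circ\pm\frac{\rho^2}{20}(4,-7,3)$. The currents are $(J_1,J_2)=\pm\frac{\rho^2}{10}(-4,3)$. By (2),

$$\big|v_1-\tfrac12\big|=\tfrac9{80}\rho+O(\rho^2),\qquad v_2=\frac{1\pm3/10}{4/3\pm3/20}+O(\rho).$$

For small $\rho$, both slots are therefore feasible, and $v_1,v_2$ stay on their respective linear pieces of $G$. Hence $W=\Lambda+w_1J_1+w_2J_2$. In the two slots we have $W=\Lambda^\circ\pm W_1$ and $z=z^\circ\pm Z_1$, with

$$W_1=\tfrac7{20}\rho^2+O(\rho^3),\qquad Z_1=\tfrac\theta{10}\rho^2+O(\rho^3).$$

The average queue is $\bar q^\circ$. Since $\Lambda^\circ=O(\rho)$ and $z^\circ=1-O(\rho)$, the average power cost is

$$\frac{\Lambda^\circ z^\circ-W_1Z_1}{(z^\circ)^2-Z_1^2}=P^\circ-\frac{7\theta}{200}\rho^4+O(\rho^5).$$

For small $\rho$, the total cost is strictly below $E^*$. ∎
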